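\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\W}{WT}
\DeclareMathOperator{\init}{init}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\obs}{obs}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Af}{\mathcal{A}_{\mathsf f}}
\newcommand{\An}{\mathcal{A}_{\mathsf n}}
\newcommand{\Dp}{\mathfrak{D_p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\title{A short proof of the diagnosability criterion\\ for labeled $\Dp$-automata}
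\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
In this paper, we give a short, self-contained proof of a theorem of Zhang and Raisch: a stuck-free labeled weighted automaton over a progressive dioid fails to be diagnosable exactly when its concurrent composition contains one of four patterns. The dioid need not be commutative or Archimedean, and weights may be smaller than the identity. Automata with stuck states are covered, as in the original work, by adding a sink.

The proof replaces the original case analysis by one inequality, valid on every stretch between observations from the fault onward. It also yields an explicit diagnosis delay for diagnosable stuck-free automata. Finally, we rederive the $\coNP$-completeness of diagnosability for rational and rational-vector weights, using the standard complexity results on integer programming and subset sum.

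\section{Introduction}

\subsection{Background}

A partially observed discrete-event system is \emph{diagnosable} if its outputs reveal every fault within a bounded delay \cite{Sampath}. Zhang and Raisch \cite{ZR} studied this property for automata with weights in a \emph{progressive dioid} $\Dp$. Each output is observed together with the weight accumulated so far, and delay is measured by weight. Their main theorem \cite[Theorem~5.1]{ZR} characterizes non-diagnosability by four conditions on a finite graph, the concurrent composition. Their complexity bounds for diagnosability rest on it.

Three features make the theorem harder than its unweighted counterpart. An unobservable path can carry arbitrarily large weight. Accumulated weight can decrease. And weights cannot in general be subtracted or reordered.

\subsection{Literature review}

\emph{Labeled finite-state automata.}
Polynomial-time tests search for a cycle in a product of two copies of the system \cite{Jiang,Yoo,CT}. When there is no such cycle, the size of the product bounds the delay \cite{Yoo}; see also \cite[Theorem~4]{Cassez}. Our proof follows this classical plan of deducing a bound from the absence of cycles.

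\emph{Labeled timed automata.}
Tripakis \cite{Tripakis} proved that diagnosability is $\mathsf{PSPACE}$-complete in this model, and Cassez \cite[Theorem~8]{Cassez} obtained a delay bound from the region graph. For the subclass of real-time automata, Yan and Zhang \cite{YZ} proved $\coNP$-completeness by means of a concurrent composition. In these models all durations are nonnegative real numbers.

\emph{Labeled weighted automata.}
The weighted concurrent composition is due to Zhang \cite{Zhang}. Diagnosability was treated for the monoid $(\Q_{\ge0},+,0)$ in \cite{ZRcdc} and for unambiguous max-plus automata in \cite{Lai}. For arbitrary progressive dioids, the only earlier proof known to us is \cite[Appendix~A]{ZR}. Its sufficiency part makes a separate construction for each condition. Its necessity part takes a counterexample for an arbitrarily large delay and distinguishes four cases, with subcases, according to where the fault and the large weights lie. The last case is argued by analogy with the others.

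\subsection{Contribution of the paper}

\begin{enumerate}
\item We reprove the criterion for every progressive dioid (Theorem~\ref{thm:main}). One constant bounds all unobservable paths that contain no pumpable cycle (Lemma~\ref{lem:bound}). If the four conditions fail, this gives the local inequality \eqref{eq:local}, and multiplying local bounds finishes the proof. No outside result is used.
\item For a diagnosable stuck-free automaton with state set $Q$, the same argument gives the delay $d^{8|Q|^3+6|Q|}$, where $d$ is an eventually dominant element bounding the transition weights as in \eqref{eq:d} (Corollary~\ref{cor:delay}).
\item For completeness, we deduce the complexity results of \cite{ZR} for rational and rational-vector weights by standard methods (Theorem~\ref{thm:complexity}).
\end{enumerate}

The model and the statements of Theorems~\ref{thm:main} and~\ref{thm:complexity} are due to Zhang and Raisch. From them we also take the sink construction, the cutting of paths at observations, the pumping of cycles for sufficiency, and the use of subset sum. Lemma~\ref{lem:walk} is the familiar loop-erasure decomposition. What is new is the necessity argument.

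Section~\ref{sec:pre} contains the preliminaries. Sections~\ref{sec:diag} and~\ref{sec:cc} recall diagnosability and concurrent composition. Section~\ref{sec:main} proves the criterion and its consequences, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

A \emph{path} in a directed graph is finite, may be empty, and may repeat vertices and edges. Its first and last vertices are $\init(x)$ and $\last(x)$, and concatenation is written $xy$. A \emph{cycle} is a nonempty path whose endpoints coincide; it need not be simple. A path \emph{contains} a cycle if the cycle is a contiguous part of it.

\begin{lemma}\label{lem:walk}
A path visiting at most $N$ distinct vertices is a concatenation of at most $2N-1$ pieces, each a single edge or a cycle.
\end{lemma}

\begin{proof}
Cut the path at its last visit to its first vertex. The prefix is empty or a cycle. The rest is empty, or is one edge followed by a path visiting at most $N-1$ vertices. Apply induction.
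\end{proof}

\subsection{Dioids}

A \emph{dioid} $(T,\oplus,\otimes,\zero,\one)$ is a semiring with idempotent addition; we take $\zero\neq\one$. We write $ab$ for $a\otimes b$. The \emph{canonical order} is given by $a\preceq b\iff a\oplus b=b$.

\begin{definition}[\cite{ZR}]\label{def:dioid}
An element $c$ is \emph{eventually dominant} if for each $a\ne\zero$ there are positive integers $m,n,p$ with
\[
c^ma\succ\one,\qquad ac^n\succ\one,\qquad c^p\succ a.
\]
It is \emph{eventually anti-dominant} if the same holds with $\prec$ in place of $\succ$. A dioid is \emph{progressive} if its canonical order is total, it has no zero divisors, nonzero factors can be cancelled on either side, and it has an eventually dominant element.
\end{definition}

Examples are the max-plus dioids $\underline{\N}$, $\underline{\Q}$ and $\underline{\Q^k}$. They are obtained by adjoining $\zero=-\infty$ to $\N$, to $\Q$, and to lexicographically ordered $\Q^k$, with $\otimes=+$. In $\underline{\Q^k}$ a vector is eventually dominant (anti-dominant) exactly when its first coordinate is positive (negative).

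Fix a progressive dioid $\Dp$. \emph{All elements considered below are nonzero.} Multiplication on either side is monotone by distributivity, and hence strictly monotone by cancellation. As the order is total,
\[
a\preceq a'\iff ca\preceq ca'\iff ac\preceq a'c .
\]
We use this without comment.

\begin{lemma}\label{lem:order}
Let $d$ be eventually dominant.
\begin{enumerate}[(a)]
\item $d\succ\one$, and every $c\succeq d$ is eventually dominant.
\item Every $c$ with $cd\preceq\one$ is eventually anti-dominant.
\item For all $a,a',r$ there is $j\ge1$ with $ad^ja'\succ r$. If $c$ is eventually anti-dominant, there is likewise $j\geq 1$ with $ac^ja'\prec r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $d\preceq\one$, no power of $d$ exceeds $\one$. The second claim follows from $c^j\succeq d^j$.

(b) From $dcd\preceq d$ we get $dc\preceq\one$. By induction, $c^jd^j\preceq\one$ and $d^jc^j\preceq\one$ for all $j$. Given $a$, choose $p,m$ with $a\prec d^p$ and $\one\prec d^ma$. Then $c^pa\prec\one$, $ac^p\prec\one$, and $c^m\prec c^md^ma\preceq a$.

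(c) Multiply three inequalities $ad^n\succ\one$, $d^p\succ r$, $d^ma'\succ\one$, in this order. For $c$, reverse them.
\end{proof}

\subsection{Labeled \texorpdfstring{$\Dp$}{Dp}-automata}

A \emph{labeled $\Dp$-automaton} $\A$ has a finite state set $Q$, a nonempty set $Q_0\subset Q$ of initial states, a finite event set $E$, and transitions $\Delta\subset Q\times E\times Q$. It carries weights $\mu:\Delta\to T\setminus\{\zero\}$ and labels $\ell:E\to\Sigma\cup\{\epsilon\}$. As in \cite{ZR}, initial weights are normalized to $\one$.

An event or transition is \emph{unobservable} if its label is $\epsilon$, and \emph{observable} otherwise. A path is unobservable if all its transitions are. The weight $\W(x)$ of a path is the product of its transition weights, taken in order; the empty product is $\one$. The \emph{observation} $\obs(x)$ lists, for each observable transition of $x$ in turn, its label and the weight of the prefix of $x$ ending with it.

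A state is \emph{stuck} if every path starting there uses only transitions of weight $\one$. This includes states without outgoing transitions. The automaton is \emph{stuck-free} if no stuck state is reachable from $Q_0$.

\section{The definition of diagnosability}\label{sec:diag}

Fix a set $E_f\subset E$ of faulty events. A \emph{fault} is a transition whose event is in $E_f$. Call a triple of paths $(\pi,\pi',\pi'')$ \emph{ambiguous} if $\pi\pi'$ and $\pi''$ are paths starting in $Q_0$, $\pi$ ends with a fault, $\pi''$ has no fault, and $\obs(\pi\pi')=\obs(\pi'')$. An ambiguous triple is a \emph{$t$-witness} if
\begin{equation}\label{eq:witness}
\W(\pi')\succ t\qquad\text{and}\qquad \W(\pi'')\succeq\W(\pi)\,t .
\end{equation}

\begin{definition}[{\cite[Definition~3.1]{ZR}}]\label{def:diag}
$\A$ is \emph{$E_f$-diagnosable} if there is an eventually dominant $t$, called a \emph{delay}, such that no ambiguous triple satisfies
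\begin{equation}\label{eq:diag}
\begin{gathered}
\bigl[\W(\pi')\succ t\ \text{ or }\ \last(\pi')\text{ is stuck}\bigr]\quad\text{and}\\
\bigl[\W(\pi'')\succeq\W(\pi)\,t\ \text{ or }\ \last(\pi'')\text{ is stuck}\bigr].
\end{gathered}
\end{equation}
\end{definition}

Thus a stuck-free automaton is not $E_f$-diagnosable exactly when it has a $t$-witness for every eventually dominant $t$.

The general case reduces to this one as in \cite[Lemma~3.2]{ZR}. Form $\bar\A$ by adding a sink state, a transition to it from each stuck state, and a loop on it. The new transitions are unobservable, are not faults, and have a fixed eventually dominant weight. Then $\bar\A$ is stuck-free.

\begin{lemma}\label{lem:sink}
$\A$ is $E_f$-diagnosable if and only if $\bar\A$ is.
\end{lemma}

\begin{proof}
Take an ambiguous triple of $\A$ satisfying \eqref{eq:diag}. Prolong into the sink whichever of $\pi',\pi''$ end in a stuck state. By Lemma~\ref{lem:order}(c), suitable prolongations give a $t$-witness of $\bar\A$. Conversely, in a $t$-witness of $\bar\A$ the new transitions form suffixes of $\pi'$ and $\pi''$. After their deletion, each of these paths is unchanged or ends in a stuck state of $\A$, so \eqref{eq:diag} holds.
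\end{proof}

\section{The notion of concurrent composition}\label{sec:cc}

The \emph{normal subautomaton} $\An$ is the part of $\A$ that stays reachable when the faults are deleted. The \emph{faulty subautomaton} $\Af$ consists of the reachable faults, the transitions leading to them, and the transitions reachable from them. So a path starting in $Q_0$ lies in $\Af$ if it has a fault, and in $\An$ otherwise.

\begin{definition}[{\cite[Definitions~4.1 and~4.3]{ZR}}]\label{def:cc}
The \emph{concurrent composition} $\CC$ of $\Af$ and $\An$ has state set $Q\times Q$, initial states $Q_0\times Q_0$, and two kinds of transitions.
\begin{enumerate}[(1)]
\item Let $x$ be a path of $\Af$ and $y$ a path of $\An$, each an unobservable path followed by one observable transition. Suppose that their last events $e_1,e_2$ have the same label and that $\W(x)=\W(y)$. Then there is an \emph{observable transition}
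\[
(\init(x),\init(y))\xrightarrow{(e_1,e_2)}(\last(x),\last(y)),
\]
and $(x,y)$ is an \emph{admissible pair} for it, of weight $\W(x)$.
\item An \emph{unobservable transition} moves one component along an unobservable transition of $\A$ and keeps the other fixed. The right component may not use a fault.
\end{enumerate}
An observable transition is \emph{faulty} if it has an admissible pair $(x,y)$ with a fault in $x$. An unobservable transition is \emph{faulty} if it moves the left component along a fault. Paths of $\CC$ are called \emph{runs}, and a run is observable (unobservable) if all its transitions are. An observable cycle of $\CC$ is \emph{dominant} if an admissible pair can be chosen at each step so that the product of their weights, in order, is eventually dominant.
\end{definition}

\begin{definition}[{\cite[Definition~4.5]{ZR}}]
In $\A$ or one of its subautomata, a \emph{dominant} (\emph{anti-dominant}) \emph{cycle} is an unobservable cycle of eventually dominant (anti-dominant) weight. A state is \emph{dominant} (\emph{anti-dominant}) if such a cycle starts at it. A state is \emph{eventually dominant} if an unobservable path, possibly empty, leads from it to a dominant state.
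\end{definition}

Choose an eventually dominant $d$ such that
\begin{equation}\label{eq:d}
w\preceq d\quad\text{and}\quad wd\succeq\one\qquad\text{for every transition weight $w$ of $\A$.}
\end{equation}
A high enough power of any eventually dominant element will do. Put
\[
b=d^{2|Q|}.
\]
By Lemma~\ref{lem:order}(a), $b\succ\one$ and all positive powers of $b$ are eventually dominant.

\begin{lemma}\label{lem:bound}
Let $x$ consist of an unobservable path $x^-$ followed by one arbitrary transition.
\begin{enumerate}[(a)]
\item If $x^-$ contains no dominant cycle, then $\W(x)\preceq b$.
\item If $x^-$ contains no anti-dominant cycle, then $\W(x)\,b\succeq\one$.
\end{enumerate}
Both inequalities also hold for the empty path.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:walk}, $\W(x)=w_1\cdots w_r$ with $r\le2|Q|$, where each $w_i$ is the weight of a transition or of a cycle contained in $x^-$. In (a), every $w_i\preceq d$, by \eqref{eq:d} and Lemma~\ref{lem:order}(a). In (b), every $w_id\succeq\one$, by \eqref{eq:d} and Lemma~\ref{lem:order}(b), so
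\[
\W(x)\,b\succeq w_1\cdots w_rd^r\succeq w_1\cdots w_{r-1}d^{r-1}\succeq\cdots\succeq\one .\qedhere
\]
\end{proof}

\section{The criterion for diagnosability and its algorithmic consequences}\label{sec:main}

\subsection{A necessary and sufficient condition}

The criterion concerns two forms of run, both starting at an initial state of $\CC$:
\begin{itemize}
\item a run of \emph{type O} is observable and includes a faulty transition;
\item a run of \emph{type U} is an observable run, then an unobservable run $\sigma$, then a faulty unobservable transition. The first two parts may be empty.
\end{itemize}

\begin{theorem}[{Zhang and Raisch \cite[Theorem~5.1]{ZR}}]\label{thm:main}
A stuck-free labeled automaton $\A$ over a progressive dioid is not $E_f$-diagnosable if and only if $\CC$ has a run, ending in some state $(p,q)$, with one of the following properties.
\begin{enumerate}[(i)]
\item It has type O, and a dominant observable cycle of $\CC$ starts at $(p,q)$.
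\item It has type O, $p$ is eventually dominant in $\Af$, and $q$ is eventually dominant in $\An$.
\item It has type U, $p$ is eventually dominant in $\Af$, and $q$ is eventually dominant in $\An$.
\item It has type U, $p$ is eventually dominant in $\Af$, and some state on the left component of $\sigma$ is anti-dominant in $\Af$.
\end{enumerate}
\end{theorem}

\begin{proof}
``if'':
Replace each observable transition of the run by an admissible pair, choosing for type O one pair with a fault. Together with the unobservable moves, this gives two paths from $Q_0$ with the same observation. Cut the left path after a fault, namely its final transition for type U. We obtain an ambiguous triple $(\pi,\pi',\pi'')$ with $\last(\pi')=p$ and $\last(\pi'')=q$. Given an eventually dominant $t$, we turn it into a $t$-witness by Lemma~\ref{lem:order}(c).

Under (i), append the admissible pairs of the dominant cycle to $\pi'$ and $\pi''$, going round it until $\W(\pi')\succ t$. The observations stay equal, and $\W(\pi'')=\W(\pi)\W(\pi')\succ\W(\pi)t$.

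Under (ii)--(iv), prolong $\pi'$ unobservably to a dominant cycle and go round it until $\W(\pi')\succ t$. Under (ii) and (iii), prolong $\pi''$ in the same way inside $\An$ until $\W(\pi'')\succ\W(\pi)t$. Under (iv), insert instead $j$ copies of the anti-dominant cycle, of weight $c$, into $\pi$. They come after the last observable transition of $\pi\pi'$, so the observation is unchanged. Now $\W(\pi)t$ has the form $ac^ja'$ with $a,a'$ fixed, which is below $\W(\pi'')$ for a suitable $j$.

\medskip
``only if'':
Assume that none of (i)--(iv) occurs, and let $(\pi,\pi',\pi'')$ be any ambiguous triple. Cut after each of the $n\geq0$ observable transitions:
\[
\pi\pi'=x_0x_1\cdots x_n,\qquad \pi''=y_0y_1\cdots y_n ,
\]
where $x_n,y_n$ are unobservable and possibly empty. These two paths lie in $\Af$ and $\An$, respectively. Equality of the observations and cancellation give
\begin{equation}\label{eq:equal}
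\W(x_i)=\W(y_i)\qquad(i<n).
\end{equation}
So the states $s_i=(\init(x_i),\init(y_i))$ form an observable run $s_0\to\cdots\to s_n$ from an initial state of $\CC$, with admissible pairs $(x_i,y_i)$.

Let $x_m$ be the piece holding the last transition of $\pi$. For $i>m$, the run $s_0\to\cdots\to s_i$ has type O. For $i\ge m$, write $x_i=u_iv_i$, where $u_i$ is the part in $\pi$ and $v_i$ the part in $\pi'$; thus $u_i$ is empty for $i>m$. We claim that
\begin{equation}\label{eq:local}
\W(v_i)\preceq b\qquad\text{or}\qquad \W(y_i)\preceq\W(u_i)\,b^2\qquad\qquad(m\le i\le n).
\end{equation}

Suppose $\W(v_i)\succ b$. By Lemma~\ref{lem:bound}(a), $\init(v_i)$ is eventually dominant in $\Af$. Also $v_i$ is nonempty, so $u_i$ is unobservable. Follow $s_0\to\cdots\to s_i$ and then move the left component along $u_i$. This run ends in $(\init(v_i),\init(y_i))$, and it has type O if $i>m$ and type U if $i=m$. As (ii) and (iii) fail, $\init(y_i)$ is not eventually dominant in $\An$, so $\W(y_i)\preceq b$ by Lemma~\ref{lem:bound}(a). As (iv) fails, $\one\preceq\W(u_i)b$ by Lemma~\ref{lem:bound}(b); this is trivial if $u_i$ is empty. Multiplying the last inequality by $b$ gives $\W(y_i)\preceq b\preceq\W(u_i)b^2$, which proves \eqref{eq:local}.

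For $m\le i<n$, we have $\W(y_i)=\W(u_i)\W(v_i)$ by \eqref{eq:equal}. Hence either alternative of \eqref{eq:local} gives $\W(v_i)\preceq b^2$. It follows that
\begin{equation}\label{eq:middle}
z:=\W(v_m\cdots v_{n-1})\preceq b^{4|Q|^2}.
\end{equation}
Indeed, $z=\one$ if $m=n$. Otherwise Lemma~\ref{lem:walk} splits $s_{m+1}\to\cdots\to s_n$ into at most $2|Q|^2-1$ steps and cycles. Give the step $s_i\to s_{i+1}$ the weight $\W(x_i)=\W(v_i)$. Each step weighs at most $b^2$. So does each cycle, since a heavier one would be dominant by Lemma~\ref{lem:order}(a) and give (i). The factor $\W(v_m)\preceq b^2$ completes \eqref{eq:middle}.

Finally, use \eqref{eq:local} at $i=n$. Its first alternative gives
\[
\W(\pi')=z\W(v_n)\preceq zb .
\]
Since $x_0\cdots x_{n-1}u_n=\pi v_m\cdots v_{n-1}$, its second alternative and \eqref{eq:equal} give
\[
\W(\pi'')=\W(x_0\cdots x_{n-1})\W(y_n)\preceq\W(x_0\cdots x_{n-1}u_n)\,b^2=\W(\pi)\,zb^2 .
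\]
In both cases \eqref{eq:witness} fails for $t=b^{4|Q|^2+3}\succ zb^2$. This $t$ is eventually dominant and does not depend on the triple, so $\A$ is $E_f$-diagnosable.
\end{proof}

For an automaton with stuck states, apply the theorem to $\bar\A$ and use Lemma~\ref{lem:sink}. If no transition weight is below $\one$, there is no anti-dominant cycle and (iv) can be omitted. The value of $t$ in the proof gives the following bound.

\begin{corollary}\label{cor:delay}
Let $\A$ be a stuck-free, $E_f$-diagnosable labeled $\Dp$-automaton, and let $d$ be eventually dominant and satisfy \eqref{eq:d}. Then $d^{8|Q|^3+6|Q|}$ is a delay for $\A$. In particular, over $\underline{\Q}$, if all weights lie in $[-d,d]$ for a rational $d>0$, then $(8|Q|^3+6|Q|)\,d$ is a delay.
\end{corollary}

\begin{example}
Over $\underline{\Q}$, take the initial state $q_0$ and the transitions
\[
q_0\xrightarrow{a/1}q_0,\qquad q_0\xrightarrow{f/0}q_1,\qquad q_1\xrightarrow{u/1}q_1 ,
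\]
each marked with its event and weight. Only $a$ is observable and only $f$ is faulty. In ambiguous triples $\W(\pi')$ is unbounded, but $\W(\pi'')=\W(\pi)$, so the automaton is diagnosable. This is why \eqref{eq:local} needs its second alternative. Now add the loop $q_0\xrightarrow{u/-1}q_0$. Condition (iv) holds, and for $j\ge1$ the paths with event sequences $u^jf$, $u^{j+1}$ and $\epsilon$ form a $j$-witness.
\end{example}

\subsection{The complexity of verifying diagnosability}

Here weights are written in binary. An automaton is \emph{deterministic} if it has one initial state and at most one transition for each source state and event. It is \emph{deadlock-free} if every reachable state has an outgoing transition, and \emph{divergence-free} if no unobservable cycle is reachable.

We use two published facts. First, deciding whether a system of linear equations and inequalities with integer coefficients has a nonnegative integer solution is in $\NP$ \cite{Papa}. Second, \emph{subset sum} is $\NP$-complete \cite{GJ}: given positive integers $n_1,\dots,n_m,N$, is $N=\sum_{i\in I}n_i$ for some $I\subset\{1,\dots,m\}$? We encode paths by flows in the standard way (see \cite{SSMH,HH}), where \cite{ZR} uses the exact path length problem \cite{NU}.

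\begin{theorem}[Zhang and Raisch \cite{ZR}]\label{thm:complexity}
For labeled $\underline{\Q^k}$-automata, $k\ge1$, deciding $E_f$-diagnosability is $\coNP$-complete. Deciding whether $\CC$ has a given observable transition is $\NP$-complete. Both lower bounds hold for deterministic, deadlock-free, divergence-free automata over $\underline{\N}$.
\end{theorem}

\begin{proof}
``membership'':
Stuck states are found by graph search, so by Lemma~\ref{lem:sink} we may assume that $\A$ is stuck-free. We show that (i)--(iv) can be checked in $\NP$.

The cycle in (i) may be taken simple. To see this, fix its admissible pairs and decompose it into simple cycles. One of these has a weight with positive first coordinate, and the run can be prolonged to reach it. Next, erase cycles from the observable part of the run, keeping one faulty transition for type O. Only $O(|Q|^2)$ observable transitions remain.

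Guess the condition, these transitions, and the last transitions of their admissible pairs. Guess also the required fault, the endpoints of $\sigma$, and the dominant and anti-dominant states involved. What is left to find is a family of $O(|Q|^2)$ unobservable paths, each with given endpoints in a given subgraph of $\A$. Their weights must satisfy one vector equation for each admissible pair, and one strict inequality on first coordinates for each dominant or anti-dominant cycle.

For each such path, say from $p$ to $q$, guess its set $S$ of transitions and check that all of $S$ is reachable from $p$ within $S$. Introduce integers $\nu_e\ge1$ for $e\in S$. At every state $r$, require outflow minus inflow to equal $[r=p]-[r=q]$, where a bracket is $1$ if its condition holds and $0$ otherwise. By Euler's theorem on directed trails, the solutions are exactly the transition counts of the paths from $p$ to $q$ with transition set $S$. The weight of such a path is $\sum_e\nu_e\mu(e)$. Clearing denominators and replacing ``$>0$'' by ``$\ge1$'' gives one integer linear system of polynomial size, whose solvability is in $\NP$. The same encoding, for a single admissible pair, tests a given observable transition in any automaton.

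\medskip
``hardness'':
Given $n_1,\dots,n_m,N$, take states $q_0,\dots,q_m,p,r$, with $q_0$ initial, and transitions
\begin{gather*}
q_{i-1}\xrightarrow{u/n_i}q_i,\qquad q_{i-1}\xrightarrow{u'/0}q_i\qquad(1\le i\le m),\\
q_0\xrightarrow{f/N}p,\qquad p\xrightarrow{a/1}r,\qquad q_m\xrightarrow{a/1}r,\qquad r\xrightarrow{a/1}r .
\end{gather*}
Only $a$ is observable and only $f$ is faulty. This automaton is deterministic, deadlock-free and stuck-free. It has no unobservable cycle, so (ii)--(iv) fail.

The only possible observable transition from $(q_0,q_0)$ leads to $(r,r)$. Its left path lies in $\Af$, so it uses $f$ and has weight $N+1$. The possible right paths have weights $1+\sum_{i\in I}n_i$. Thus the transition exists exactly when the instance is solvable. It is then faulty and is followed by the dominant loop at $(r,r)$. Hence (i) also holds exactly when the instance is solvable. For $\underline{\Q^k}$, pad the weights with zeros.
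\end{proof}

\section{Conclusion}\label{sec:conc}

We have reproved the criterion of Zhang and Raisch for stuck-free automata over every progressive dioid, and hence for all automata over such dioids after adding a sink. Necessity comes from one path decomposition used twice: in the automaton, to bound the weight between observations, and in the concurrent composition, to bound the weight across observations. The decomposition has boundedly many pieces and keeps them in order. It therefore needs neither commutativity nor an Archimedean order, and it gives an explicit delay. We have not tried to optimize that delay.

\begin{thebibliography}{99}

\bibitem{Cassez}
F.~Cassez. A note on fault diagnosis algorithms. arXiv:1004.2764, 2010. Extended version of a paper at IEEE CDC 2009.

\bibitem{CT}
F.~Cassez and S.~Tripakis. Fault diagnosis with static and dynamic observers. \emph{Fundamenta Informaticae}, 88(4):497--540, 2008.

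\bibitem{GJ}
M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. W.~H. Freeman, 1979.

\bibitem{HH}
C.~Haase and S.~Halfon. Integer vector addition systems with states. In \emph{Reachability Problems}, pages 112--124. Springer, 2014.

\bibitem{Jiang}
S.~Jiang, Z.~Huang, V.~Chandra, and R.~Kumar. A polynomial algorithm for testing diagnosability of discrete-event systems. \emph{IEEE Transactions on Automatic Control}, 46(8):1318--1321, 2001.

\bibitem{Lai}
A.~Lai, J.~Komenda, and S.~Lahaye. Diagnosability of unambiguous max-plus automata. \emph{IEEE Transactions on Systems, Man, and Cybernetics: Systems}, 52(11):7302--7311, 2022.

\bibitem{NU}
M.~Nyk\"anen and E.~Ukkonen. The exact path length problem. \emph{Journal of Algorithms}, 42(1):41--53, 2002.

\bibitem{Papa}
C.~H. Papadimitriou. On the complexity of integer programming. \emph{Journal of the ACM}, 28(4):765--768, 1981.

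\bibitem{Sampath}
M.~Sampath, R.~Sengupta, S.~Lafortune, K.~Sinnamohideen, and D.~Teneketzis. Diagnosability of discrete-event systems. \emph{IEEE Transactions on Automatic Control}, 40(9):1555--1575, 1995.

\bibitem{SSMH}
H.~Seidl, T.~Schwentick, A.~Muscholl, and P.~Habermehl. Counting in trees for free. In \emph{ICALP 2004}, pages 1136--1149. Springer, 2004.

\bibitem{Tripakis}
S.~Tripakis. Fault diagnosis for timed automata. In \emph{Formal Techniques in Real-Time and Fault-Tolerant Systems}, pages 205--221. Springer, 2002.

\bibitem{YZ}
Y.~Yan and K.~Zhang. Formulation of concurrent composition in labeled real-time automata with an application to fault diagnosis. In \emph{14th UKACC International Conference on Control}, pages 281--286, 2024.

\bibitem{Yoo}
T.-S. Yoo and S.~Lafortune. Polynomial-time verification of diagnosability of partially observed discrete-event systems. \emph{IEEE Transactions on Automatic Control}, 47(9):1491--1495, 2002.

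\bibitem{Zhang}
K.~Zhang. Detectability of labeled weighted automata over monoids. \emph{Discrete Event Dynamic Systems}, 32(3):435--494, 2022.

\bibitem{ZRcdc}
K.~Zhang and J.~Raisch. Diagnosability of labeled weighted automata over the monoid $(\Q_{\ge0},+,0)$. In \emph{60th IEEE Conference on Decision and Control}, pages 6867--6872, 2021.

\bibitem{ZR}
K.~Zhang and J.~Raisch. Diagnosability of labeled $\Dp$-automata. arXiv:2109.07125, first posted in 2021. Statement numbers refer to the revised version in six sections.

\end{thebibliography}

\end{document}
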